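# A short proof of the approximation theorem for the bounded set-up knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bounded Set-up Knapsack Problem (BSKP), each of $n$ item types has a limited number of copies, and using a type incurs a non-negative set-up weight and earns a non-negative set-up value. McLay and Jacobson presented a fully polynomial-time approximation scheme (FPTAS) for BSKP with $O(n/\varepsilon^2)$ time and $O(n+1/\varepsilon^3)$ space, counting arithmetic operations at unit cost. This paper gives a short proof that an FPTAS with these bounds exists, using a different and simpler scheme. One inequality divides the item types into two classes. The first goes to a dynamic program, the second goes to a greedy rule, and the two phases share only the capacity.

*Keywords:* Knapsack problems; Set-ups; Dynamic programming; Fully polynomial-time approximation schemes

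## 1. Introduction

The Bounded Knapsack Problem (BKP) asks for a most valuable selection of items within a given capacity, where the items come in $n$ types and each type is in limited supply. The Bounded Set-up Knapsack Problem (BSKP) adds a set-up weight and a set-up value, each counted once for every type that is used. The main theorem of McLay and Jacobson [12, Theorem 1], with the bounds stated just before it, gives an FPTAS for BSKP in $O(n/\varepsilon^2)$ time and $O(n+1/\varepsilon^3)$ space.

This paper reproves that result with a different scheme. Both schemes follow the plan of Ibarra and Kim [9], in which dynamic programming handles the large items and a greedy rule handles the small ones. The obstacle in BSKP is that one type can be large or small, depending on how many copies are packed. In [12], the types are therefore divided into rewards and penalties, and then into four classes. Three classes enter an auxiliary instance, each under its own rule. Two of these return in the greedy phase, where their availability depends on the dynamic programming solution. The analysis of the underlying heuristic is deferred to a thesis.

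Two observations make all of this unnecessary.

- A single number $e_i$ bounds what the greedy rule can lose on type $i$. In an optimal solution, all but at most one of the used types with large $e_i$ contribute a large value. Each type can thus be assigned entirely to one phase.
- The dynamic program can fit its grid to the current type, instead of rounding the type to a fixed grid. It then loses only a few grid units per used type, whatever the number of copies, so one rule serves for all types.

The only outside result used is the linear-time solution of the continuous knapsack problem [2,5].

Several ingredients have precedents. Bounding a rounding error by the distance of a function from its concave envelope goes back to Aubin and Ekeland [1]; see also Udell and Boyd [14]. Kothari et al. [10] use an exchange argument with one exceptional variable for a related auction problem. Sliding-window minima are implicit in Pferschy's algorithm for BKP [13], as Gribanov et al. [7] point out, and are computed here by the block method of van Herk [15] and Gil and Werman [6]. Chan [3] uses several grids, suited to different item values, for the 0-1 problem. Storing solutions by backward pointers is standard [11].

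Without the stated bounds, the existence of an FPTAS for BSKP also follows from schemes for the multiple-choice [11] or nonlinear [8] knapsack problem. Those routes give time bounds that are superlinear in $n$. No earlier proof of the full statement other than [12] is known to the author.

Section 2 fixes the notation. Section 3 gives the dynamic program. Section 4 gives the greedy rule, the exchange argument and the theorem. Section 5 specializes the scheme to BKP, and Section 6 concludes.

## 2. Problem formulation

An instance has a positive integer capacity $c$ and a set $N$ of $n$ types. Type $i$ has a value $v_i$, a set-up value $u_i$ and a set-up weight $s_i$, which are non-negative integers. It also has a weight $w_i$ and a bound $b_i$, which are positive integers. The value and weight of $t\ge 1$ copies are

$$p_i(t)=u_i+tv_i,\qquad g_i(t)=s_i+tw_i,$$

and $p_i(0)=g_i(0)=0$. A *packing* is a vector $x$ with $x_i\in\{0,1,\dots,b_i\}$. Its value is $p(x)=\sum_i p_i(x_i)$, its weight is $g(x)=\sum_i g_i(x_i)$, and it is *feasible* if $g(x)\le c$. BSKP asks for a feasible packing of maximum value, and this value is denoted by $z$.

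A packing *uses* type $i$ if $x_i>0$, and $|x|$ is the number of types that it uses. A packing *on* $S\subseteq N$ uses only types in $S$.

Two normalizations lose no generality. First, lower each bound until $g_i(b_i)\le c$, and delete the types of which no copy fits. Second, a type with $v_i=0$ needs at most one copy, so set $b_i=1$ and interchange $u_i$ and $v_i$, deleting the type if both are zero. If no type remains, the problem is trivial. Otherwise

$$0<v_i\le p_i(b_i)\le z,\qquad i\in N.$$

Time is measured in arithmetic operations, including rounding down, and space in stored numbers. Every number computed below is a rational of length polynomial in the input size and $\log(1/\varepsilon)$.

## 3. Dynamic programming algorithm

Let $U\ge z$, let $m$ be a positive integer, and put

$$\theta=U/m,\qquad \delta=U/m^2.$$

Call a packing $x$ *coarse* if $p_i(x_i)>\theta$ for every type that it uses. A feasible coarse packing has $|x|\le m$, since its value is at most $U$.

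Algorithm 1 approximates all feasible coarse packings on a set $D$ of types that satisfy $p_i(b_i)>\theta$. It adds copies of type $i$ in batches of $q$, on a grid of mesh $\gamma$. The choices in Step 1 give $d\ge1$ and

$$(q-1)v_i<\delta,\qquad qv_i=d\gamma,\qquad \delta\le\gamma<2\delta. \tag{1}$$

Thus an incomplete batch is worth less than $\delta$, and a complete batch is worth exactly $d$ grid units.

**Algorithm 1** Dynamic program $\mathrm{DP}(D,U,m)$

Start with the list $L$ that contains only the empty packing. Perform the following steps for each $i\in D$, and then return $L$.

1. Let $\ell$ be the least count with $p_i(\ell)>\theta$. Put $q=\lceil\delta/v_i\rceil$, $d=\lfloor qv_i/\delta\rfloor$ and $\gamma=qv_i/d$.
2. For $k=0,\dots,m^2$, let $A_k$ be a lightest $y\in L$ with $\lfloor p(y)/\gamma\rfloor=k$, if there is one.
3. For $k=0,\dots,m^2$, let $B_k$ be a lightest candidate of the form "$A_{k-ad}$ plus $\ell+aq$ copies of type $i$", if there is one. Here $a\ge0$ is an integer and $\ell+aq\le b_i$.
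4. Add the feasible $B_k$ to $L$. For each value of $\lfloor p(y)/\delta\rfloor$, keep only one lightest $y\in L$.

**Lemma 1.** *Algorithm 1 returns at most $m^2+1$ feasible packings on $D$, in $O(nm^2)$ time and $O(n+m^3)$ space. For every feasible coarse packing $x$ on $D$, one of them, $y$, satisfies $g(y)\le g(x)$ and $p(y)\ge p(x)-4\theta$.*

**Proof.** All members of $L$ are feasible and coarse, and Step 4 leaves at most $m^2+1$ of them. The following invariant gives the last assertion, because $|x|\delta\le\theta$. For every feasible coarse packing $x$ on the types processed so far, some $y\in L$ satisfies

$$g(y)\le g(x),\qquad \delta\lfloor p(y)/\delta\rfloor\ge p(x)-4|x|\delta. \tag{2}$$

This holds initially, and the discarding in Step 4 preserves it. In the iteration for type $i$, it therefore suffices to consider $x$ with $x_i\ge\ell$.

Take $y$ in the old list satisfying (2) for $x$ with type $i$ removed. Let $a=\lfloor (x_i-\ell)/q\rfloor$, and let $y^+$ be $y$ plus $\ell+aq$ copies of type $i$. This omits at most $q-1$ of the $x_i$ copies, so

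$$g(y^+)\le g(x)\le c,\qquad p(y^+)\ge p(x)-4|x|\delta+3\delta .$$

Put $k=\lfloor p(y)/\gamma\rfloor+ad$. Since $qv_i=d\gamma$, the values of $y^+$ and of all candidates for $B_k$ lie in the interval

$$[\,k\gamma+p_i(\ell),\ (k+1)\gamma+p_i(\ell)\,).$$

In particular $k\delta\le p(y^+)\le U$, so $k\le m^2$. The packing $A_{k-ad}$ exists and is no heavier than $y$. Hence $B_k$ exists, $g(B_k)\le g(y^+)$, and $p(B_k)>p(y^+)-2\delta$. Rounding $p(B_k)$ down to a multiple of $\delta$ loses less than $\delta$, so $B_k$ satisfies (2).

For the time bound, only Step 3 needs comment. With $j=k-ad$, a candidate for $B_k$ weighs

$$\bigl(g(A_j)-jqw_i/d\bigr)+\bigl(g_i(\ell)+kqw_i/d\bigr),$$

where a missing $A_j$ has infinite weight. The first term depends only on $j$ and the second only on $k$. Within each residue class modulo $d$, Step 3 thus asks at each position for the minimum of the last $h=\lfloor(b_i-\ell)/q\rfloor+1$ terms of a fixed sequence (fewer at the start). Cut the sequence into blocks of length $h$, and compute all prefix and suffix minima within the blocks. Each window is a prefix of a block, possibly preceded by a suffix of the previous block. An iteration therefore takes $O(m^2)$ time.

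Store a packing as one record holding its value, its weight, its last type and count, and a pointer to the packing that it extends. Free unreachable records by reference counting, at constant cost per record. Each member of $L$ uses at most $m$ types, so $O(m^3)$ records exist at any time. $\square$

## 4. Fully polynomial-time approximation scheme

For each type, define

$$e_i=\min\Bigl\{\,p_i(b_i),\ \ u_i+(s_i+w_i)\frac{v_i}{w_i}\Bigr\}.$$

The greedy rule rests on the following classical fact [2,5]. Suppose that divisible items with positive weights and non-negative values are to be packed within a given capacity. It is optimal to take them in non-increasing order of value per unit weight, with at most the last item taken fractionally. Such a solution can be computed in linear time and space, without sorting.

**Lemma 2.** *Given $S\subseteq N$ and an integer $r\ge0$, a packing $G(S,r)$ on $S$ of weight at most $r$ can be computed in $O(n)$ time and space such that*

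$$p(G(S,r))\ge p(x)-\max_{i\in S}e_i$$

*for every packing $x$ on $S$ with $g(x)\le r$. An empty maximum is read as zero.*

**Proof.** Let $\varphi_i$ be the upper concave envelope, on $[0,g_i(b_i)]$, of the points $(g_i(t),p_i(t))$, $t=0,\dots,b_i$. The points with $t\ge1$ are collinear. The graph of $\varphi_i$ is therefore one segment, or two segments of strictly decreasing slope, with endpoints among the points for $t=0,1,b_i$.

Regard the segments of all types in $S$ as divisible items, and pack them optimally within capacity $r$. Steeper segments are taken first, so each type receives some weight $r_i$ and the value $\varphi_i(r_i)$. By optimality,

$$\sum_{i\in S}\varphi_i(r_i)\ge\sum_{i\in S}\varphi_i(g_i(x_i))\ge p(x).$$

Let $G(S,r)$ contain the largest number $t_i\le b_i$ of copies of type $i$ with $g_i(t_i)\le r_i$. Then $p_i(t_i)=\varphi_i(r_i)$, except possibly for the one type with a fractional segment. For that type, $t_i<b_i$, and so $r_i<s_i+(t_i+1)w_i$. All the points defining $\varphi_i$ lie on or below the line with intercept $u_i$ and slope $v_i/w_i$. Hence

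$$\varphi_i(r_i)\le u_i+r_i\frac{v_i}{w_i}\le u_i+(s_i+w_i)\frac{v_i}{w_i}+p_i(t_i).$$

Also $\varphi_i(r_i)\le p_i(b_i)$, so the loss $\varphi_i(r_i)-p_i(t_i)$ is at most $e_i$. $\square$

The next lemma shows that the types unsuited to the greedy rule are suited to Algorithm 1.

**Lemma 3.** *Let $\theta>0$, and let $x$ be an optimal packing. At most one type $i$ used by $x$ has both $e_i>3\theta$ and $p_i(x_i)\le\theta$.*

**Proof.** Suppose that $i$ and $j$ are two such types, with $v_i/w_i\ge v_j/w_j$. Then $v_i\le\theta$ and $u_j\le\theta$. Removing type $j$ loses value at most $\theta$ and frees weight at least $s_j+w_j$. Fill the freed weight with further copies of type $i$. If the bound $b_i$ is reached, the gain is $p_i(b_i)-p_i(x_i)\ge e_i-\theta>\theta$. Otherwise the gain is at least

$$(s_j+w_j)\frac{v_i}{w_i}-v_i\ \ge\ e_j-u_j-v_i\ >\ \theta .$$

Either case contradicts the optimality of $x$. $\square$

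**Algorithm 2** Approximation scheme for $0<\varepsilon<1$

1. Put $U=p(G(N,c))+\max_i p_i(b_i)$, $m=\lceil16/\varepsilon\rceil$ and $\theta=U/m$.
2. Put $D=\{i: e_i>3\theta\}$ and $L=\mathrm{DP}(D,U,m)$.
3. Return a most valuable packing among $y+G(N\setminus D,\ c-g(y))$, $y\in L$.

Since $e_i\le p_i(b_i)\le z$, Lemma 2 gives $z\le U\le2z$, and every $i\in D$ has $p_i(b_i)>\theta$. The call in Step 2 is therefore valid. Step 3 makes at most $m^2+1$ calls to $G$ and retains only the best result so far. By Lemmas 1 and 2, the whole algorithm takes $O(nm^2)$ time and $O(n+m^3)$ space.

**Theorem 1.** *Algorithm 2 is an FPTAS for BSKP. For every instance and every $\varepsilon\in(0,1)$, it returns a feasible packing of value at least $(1-\varepsilon)z$, using $O(n/\varepsilon^2)$ arithmetic operations and $O(n+1/\varepsilon^3)$ space.*

**Proof.** The output is feasible by construction, and the time and space bounds follow from $m=O(1/\varepsilon)$.

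Take an optimal packing. By Lemma 3, removing at most one type, of value at most $\theta$, leaves a packing $x'+x''$ in which $x'$ is a coarse packing on $D$ and $x''$ is a packing on $N\setminus D$. By Lemma 1, some $y\in L$ has $g(y)\le g(x')$ and $p(y)\ge p(x')-4\theta$. Then $g(x'')\le c-g(y)$, so by Lemma 2 the greedy completion of $y$ adds value at least $p(x'')-3\theta$. The value returned is therefore at least

$$z-\theta-4\theta-3\theta=z-\frac{8U}{m}\ge(1-\varepsilon)z.\qquad\square$$

**Remark.** Theorem 1 of [12] is worded in terms of that paper's procedure $F_B(\varepsilon)$. The theorem above gives the same guarantee and bounds on the same instances, but asserts nothing about $F_B(\varepsilon)$, whose printed description needs an amendment. To see this, take two types with $v_i=w_i=b_i=1$ and $u_i=s_i=99$, and let $c=100$ and $\varepsilon=1/4$. In the terminology of [12], both are Transition Penalty types, with batch size $13$ and augmented bound $\lfloor 1/13\rfloor=0$. Read literally, neither phase can pack them, although $z=100$.

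## 5. Application to the bounded knapsack problem

BKP is the case $u_i=s_i=0$. Theorem 1 thus also gives the overall time and space bounds stated for BKP in [12, Section 5], with no change to the algorithm. Here $e_i=v_i$, so $D$ is the familiar set of types with large values, and Lemma 3 is trivial. No improvement in speed is claimed. For knapsack problems without set-ups, much more elaborate schemes have better bounds; see Chen et al. [4] and the references there.

## 6. Conclusions

The approximation theorem for BSKP follows from three elementary statements. The greedy rule loses at most the largest $e_i$. An optimal packing is coarse on the types with large $e_i$, apart from at most one type. Coarse packings are approximated by a dynamic program whose grid follows the current type. The argument uses the non-negativity of the set-ups, which is part of the definition of BSKP, and variants with negative set-ups are not addressed.
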